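# An All-or-Nothing Perturbation Threshold for Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing perturbation theory for Orthogonal Least Squares (OLS) covers the iterations that select the large entries of a signal. This paper determines what happens afterwards, for an $m\times n$ Gaussian sensing matrix. We compare $k\ge\sqrt m$ further iterations on ideal data and on data whose matrix or measurement vector carries a relative perturbation $\epsilon\le m^{-1/2}$. Up to logarithmic factors, there is a sharp threshold at $\epsilon=1/(k\sqrt m)$. Below it, the two runs select the same indices in the same order. Above it, about $k^2/m$ indices differ, regardless of $\epsilon$. For $k$ of order $m/\log(en/m)$, the critical precision is therefore $m^{-3/2}$. Slightly larger perturbations change the residual by a constant fraction of its norm and leave the runs with only $\Theta(m/\log^2(en/m))$ common indices.

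## 1 Introduction

In compressive sensing one estimates a sparse vector $x\in\mathbb R^n$ from

$$y=\Phi x+e,\tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. A classical method is OLS [5], known in statistics as forward selection. It is recalled in Table 1. Its selections do not depend on how the columns are scaled.

**Table 1: The OLS algorithm**

| | |
|---|---|
| Start | $T^0=\varnothing$. |
| Step $j=0,1,\dots$ | Find the index $i$ minimizing the distance from $y$ to $\operatorname{span}(\Phi_{T^j\cup\{i\}})$, and put $T^{j+1}=T^j\cup\{i\}$. |
| Output | $T^k$ and the least squares fit on $T^k$. |

A sensing matrix is only known to finite precision. Following [7, 11], write $\hat\Phi=\Phi+E$. The decoder then receives either

$$(\hat\Phi,\ \Phi x+e)\qquad\text{or}\qquad(\Phi,\ \hat\Phi x+e).\tag{1.2}$$

Restricted isometry conditions under which OLS recovers a $K$-sparse signal in $K$ steps were found in [19] and made sharp in [13]. Gaussian matrices were treated in [10]. Geng, Chen and Ge [9] proved that, in both models (1.2), the first $K$ steps still find the $K$ largest entries of $x$, provided these entries dominate the perturbation.

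These results stop when the large entries run out. OLS is often run longer, because $K$ is unknown, and because guarantees for greedy methods under a constant isometry bound call for more than $K$ steps [20]. Subset selection has long been regarded as unstable [3], and it has been observed that one changed decision of forward selection can alter the later ones [12]. Su [18] located the first spurious selection. We know of no result that identifies how accurate the data must be for the later selections to be reproducible. This paper answers that question, which is one of noise sensitivity and chaos in the sense of [1, 4].

We use the following model for the problem that remains once the signal has been removed; see Corollary 3.4. Let $G=[g_1,\dots,g_n]$ be a $2m\times n$ standard Gaussian matrix. Let $\Pi,\hat\Pi$ be fixed orthogonal projections of rank at least $m/2$ such that

$$\|\Pi-\hat\Pi\|\le10\|v-\hat v\|\quad\text{for all unit vectors }v\in\operatorname{ran}\Pi,\ \hat v\in\operatorname{ran}\hat\Pi.\tag{1.3}$$

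Fix unit vectors $y\in\operatorname{ran}\Pi$ and $\hat y\in\operatorname{ran}\hat\Pi$, and put $\epsilon=\|y-\hat y\|$. We run OLS on $(\Pi G,y)$ and on $(\hat\Pi G,\hat y)$, obtaining sets $T^j$ and $\hat T^j$. Let $D_j=|T^j\setminus\hat T^j|$.

The case $\Pi=\hat\Pi$ perturbs only the measurements. The ranges $\{(v,0)\}$ and $\{(v,\eta v)\}$, $v\in\mathbb R^m$, give a Gaussian matrix $\Phi$ and its perturbation $\Phi+\eta\Phi'$ by an independent copy. All principal angles then equal $\arctan\eta$, so (1.3) holds.

Throughout, $c_0>0$ is a small absolute constant, $m$ is large, $m<n\le\exp(m^{c_0})$, and $0<\epsilon\le m^{-1/2}$. An integer $k\in[\sqrt m,m]$ is *admissible* if $k\log(en/k)\le c_0m$. For admissible $k$ we prove the following, where $B$ is an absolute constant.

(i) If $\epsilon k\sqrt m\ll1/\log n$, then with high probability $T^j=\hat T^j$ for all $j\le k$.

(ii) If $\epsilon k\sqrt m\ge\log^Bn$ and $k\ge\sqrt m\log^Bn$, then with high probability $D_k$ equals $k^2/m$ up to powers of $\log n$.

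(iii) In case (ii), $|T^k\cap\hat T^k|$ equals $\min\{k,k_*\}$ up to absolute constants, where
$$k_*=m/\log^2(en/m).$$

The mechanism is as follows. One step moves each normalized correlation by about $m^{-1/2}$, and for $k>\sqrt m$ this is also the typical lead of the best column. So about $\epsilon k\sqrt m$ decisions are reversed. If the selected sets differ in $D$ indices, the residuals differ by about $\sqrt{D/m}$, and this changes about $k\sqrt{D/m}$ selections. The map $D\mapsto k\sqrt{D/m}$ drives every $D\ge1$ to $k^2/m$. The main work is to prove that a disagreement in a single index survives and starts this growth.

## 2 Notation and Preliminaries

Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that do not depend on $c_0$ or $B$. Put $\Lambda=\log n$, and write $a\preceq b$ for $a\le\Lambda^Cb$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{2m}$, and let $\Psi$ be the standard normal tail function.

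For admissible $k$, define $\alpha,\lambda,R$ by
$$\alpha=\frac k{2n}=\Psi(\lambda),\qquad R=\lambda\sqrt{k/m}.$$
Then $\lambda^2\asymp\log(en/k)$ and $\epsilon\le R$. Taking $c_0$ small makes $\lambda$ large and $R$ small.

For an index set $S$, let $Q_S$ project onto the orthogonal complement of $\{\Pi g_i:i\in S\}$ in $\operatorname{ran}\Pi$. Put $r_S=Q_Sy$ and $u_S=r_S/\|r_S\|$. A subscript $j$ stands for $S=T^j$, and hats refer to the second run. By [9, Lemma 2.6], step $j$ selects the column maximizing $|\chi_j|$, where
$$\chi_j(g)=\langle g,u_j\rangle/\|Q_jg\|\qquad(0/0=0).$$
Call the maximum $a_j$. Ties have probability zero.

Put $p_j=r_j/\|r_j\|^2$ and $t_j=\|p_j\|^2$. Since the projections are nested,

$$p_0=y,\qquad\langle p_i,p_j\rangle=t_{\min(i,j)},\qquad\|p_{j+1}-p_j\|^2=t_{j+1}a_j^2.\tag{2.1}$$

Freeze the runs and let $g$ have law $\gamma$. Then $\langle g,p_j-y\rangle$ is a Brownian motion sampled at the times $t_j-1$, independent of $Z=\langle g,y\rangle$. Fletcher and Rangan [8] used this observation for orthogonal matching pursuit.

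With $d_j=\operatorname{rank}Q_j$ and $b_j=a_j\sqrt{t_jd_j}$, define the *margins* $Y_j$ and their running maximum by
$$Y_j(g)=\langle g,p_j\rangle-b_j\|Q_jg\|/\sqrt{d_j},\qquad X_l=\max_{j<l}Y_j.$$
Put
$$A_l=\bigcup_{j<l}\{|\chi_j|\ge a_j\},\qquad A_l^+=\{X_l\ge0\}.$$
Up to null sets, $A_l=A_l^+\cup(-A_l^+)$. The columns lying in $A_l$ are exactly those indexed by $T^l$. Let $N(F)$ be the number of columns in a set $F$.

Besides Gaussian concentration and the reflection principle, we use the following known facts.

**Lemma 2.1**

(a) *For $z\ge1$ and $s\ge0$, we have $\Psi(z+s)\le e^{-zs}\Psi(z)$, $\Psi(z-s)\le e^{2zs}\Psi(z)$, and $e^{-z^2/2}\le Cz\Psi(z)$.*

(b) ([2, 14]) *If $f$ is $M$-Lipschitz and $\gamma(f>u)\le\Psi(z)$, then $\gamma(f>u+Ms)\le\Psi(z+s)$ for $s\ge0$. If $f$ is convex, its median is at most its mean.*

(c) (A consequence of [17].) *For unit vectors $u,\hat u$, we have $\gamma(\langle g,u\rangle\ge z>\langle g,\hat u\rangle)\le\|u-\hat u\|e^{-z^2/2}$.*

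**Lemma 2.2** *With probability at least $1-n^{-4}$, the following holds for all admissible $k$ and all $|S|\le2k$. The singular values of $G_S$, $\Pi G_S$ and $\hat\Pi G_S$ lie in $[\sqrt m/2,2\sqrt m]$, and*
$$\|r_S-y\|+\|\hat r_S-\hat y\|\le CR,\qquad\|Q_S-\hat Q_S\|\le C\epsilon,\qquad c\epsilon\le\|u_S-\hat u_S\|\le C\epsilon.$$

**Proof** The singular value bounds follow from [6, Theorem II.13] and a union bound over $S$. A union bound for $\chi^2$ variables gives $\|G_S'v\|\le CR\sqrt m\|v\|$ for $v=y,\ \hat y,\ \Pi(y-\hat y)$. This proves the first inequality and shows that $\|(\Pi-Q_S)(y-\hat y)\|\le CR\epsilon$.

Let $\vartheta=\|\Pi-\hat\Pi\|\le10\epsilon$. The projections onto the ranges of $\Pi G_S$ and $\hat\Pi G_S$ differ by at most $\|(\Pi-\hat\Pi)G_S\|/(\sqrt m/2)\le4\vartheta$. Hence $\|Q_S-\hat Q_S\|\le5\vartheta$, and $r_S-\hat r_S=y-\hat y+O(\vartheta+R\epsilon)$.

Between $r_S$ and $\hat r_S$, the derivative of $r\mapsto r/\|r\|$ is within $CR$ of the projection onto $y^\perp$. Thus also $u_S-\hat u_S=y-\hat y+O(\vartheta+R\epsilon)$. Since $\vartheta\le10\|u_S-\hat u_S\|$ by (1.3), both bounds on $\|u_S-\hat u_S\|$ follow. ∎

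The sets $A_l$ depend on the columns, but the next lemma counts columns in them as if they did not. Fix an integer $q\ge1$, and put
$$F_j=A_{j+1}\setminus(A_j\cup\hat A_{j+q}),\qquad\hat F_j=\hat A_{j+1}\setminus(\hat A_j\cup A_{j+q}).$$
Let $\mathcal G$ be a random set of indices, given by a fixed rule that decides whether $j\in\mathcal G$ from steps $0,\dots,j-1$ of the first run. All step indices below are at most $m/4$.

**Lemma 2.3** *Consider the sets*
$$A_l\setminus A_j,\qquad A_l\setminus\hat A_j,\qquad(A_l\setminus\hat A_j)\cap\{|\langle g,\hat p_j\rangle|<\lambda/2\}$$
*for all $j,l$ and admissible $k$, the same sets with the runs exchanged, and the two sets $\bigcup_{j\in\mathcal G}F_j$ and $\bigcup_{j\in\mathcal G}\hat F_j$. With probability at least $1-n^{-4}$, each such set $F$ satisfies*
$$|N(F)-n\gamma(F)|\le C\big(\sqrt{\Lambda n\gamma(F)}+\Lambda\big),\qquad\text{and}\quad N(F)=0\ \text{ if }\gamma(F)\le n^{-21}.$$

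**Proof** Replace the columns by a Poisson process of intensity $n\gamma$, and fix a mesh $2^{-r}$. Step $j$ of a run can be performed by uncovering the sets $\{|\chi_j|\ge1-i2^{-r}\}$, $i=1,2,\dots$, until the current set contains a point or is the whole space. Each newly uncovered region is determined by the earlier answers. Given those answers, the process in the new region is still Poisson.

Mark part of each new region, using only earlier answers, and let $F^{(r)}$ be the union of the marked parts. The number of queries is bounded, so successive conditioning gives, for every real $s$,
$$\mathbb E\exp\big(sN(F^{(r)})-(e^s-1)n\gamma(F^{(r)})\big)=1.$$

As $r\to\infty$, the level set uncovered in step $j$ decreases to $\{|\chi_j|\ge a_j\}$. Consequently each listed set is a pointwise limit of sets $F^{(r)}$:

- For $A_l\setminus A_j$, perform the first run and mark steps $j,\dots,l-1$.
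- For $A_l\setminus\hat A_j$, perform $j$ steps of the second run, then perform and mark $l$ steps of the first. The vector $\hat p_j$ is known by then, so the marks may also be restricted to the indicated slab.
- For $\bigcup F_j$, keep the second run $q$ steps ahead, and mark step $j$ of the first run when $j\in\mathcal G$. For $\bigcup\hat F_j$, keep the first run $q$ steps ahead instead.

By Fatou's lemma, the expectation is at most $1$ for $F$. Markov's inequality gives
$$sN(F)-(e^s-1)n\gamma(F)\le10\Lambda$$
for all $O(n^3)$ sets and all $s\in\{\pm1,\pm\frac12,\dots,\pm\frac1n,20\Lambda\}$, except with probability $Cn^{-6}$. Optimizing over the small values of $s$ gives the first claim, and $s=20\Lambda$ gives the second. Finally, condition on the process having exactly $n$ points, an event of probability at least $c/\sqrt n$. ∎

For the rest of this section we work on the event $\Omega$ where Lemmas 2.2 and 2.3 hold, and we fix an admissible $k$. Let $\mathcal P=\{p_j,\hat p_j:j\le k\}$. This set lies within $CR$ of $y$. Since $\langle y,\hat p_j\rangle-1=\langle y-\hat y,\hat p_j-\hat y\rangle-\epsilon^2/2$,

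$$|\langle y,p\rangle-1|\le CR\epsilon\qquad(p\in\mathcal P).\tag{2.2}$$

Call $g$ *regular* if
$$\big|\|Qg\|-\sqrt{\operatorname{rank}Q}\big|\le C\sqrt\Lambda,\qquad|\langle Qg,v\rangle|\le C\sqrt\Lambda\|v\|$$
for all $Q\in\{I,Q_j,\hat Q_j:j\le k\}$ and all $v\in\mathcal P\cup(\mathcal P-\mathcal P)$. We choose $C$ so that the irregular points have measure at most $n^{-30}$.

Let $\mathcal B$ be the set where $|\langle g,p-y\rangle|>\lambda/8$ for some $p\in\mathcal P$, or $\|Qg\|<0.9\sqrt{\operatorname{rank}Q}$ for one of these $Q$. Put $\mathcal E_k=0$ if $k\le m/\Lambda^2$, and $\mathcal E_k=k(k/m)^5$ otherwise.

**Lemma 2.4** *The following hold for both runs.*

(a) *For $j<k$,*
$$\lambda-2/\lambda\le b_j/\sqrt{t_j}\le C\sqrt\Lambda,\qquad m^{-1/2}\le\|p_{j+1}-p_j\|\le C\sqrt{\Lambda/m}.$$
*At regular points, $Y_j=\langle g,p_j\rangle-b_j+O(\Lambda/\sqrt m)$, and $Y_j\ge0$ implies $\langle g,u_j\rangle\ge\lambda-2/\lambda$.*

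(b) *For $j<l<k$ and regular $g$,*
$$Y_l-Y_j=b_j-b_l+O\big(\Lambda\sqrt{(l-j)/m}\big),\qquad b_l-b_j\le C\Lambda\sqrt{(l-j)/m}.$$

(c) *Within distance $O(\sqrt\Lambda)$ of a regular point, $\partial_vY_j=\langle v,p_j\rangle+O(\Lambda\|v\|/m)$ for $v\in\mathcal P\cup(\mathcal P-\mathcal P)$. Everywhere, all margins have slope $1+o(1)$ in the direction $y$.*

(d) *We have $n\gamma(\mathcal B)\le\mathcal E_k+n^{-30}$. If $g\in(A_k^+\cup\hat A_k^+)\setminus\mathcal B$, then $\langle g,p\rangle\ge\lambda/2$ for all $p\in\mathcal P$. For $j<l\le k$,*
$$n\gamma(A_l^+\setminus A_j^+)=\tfrac12(l-j)+O\big(\sqrt{\Lambda(l-j)}+\Lambda+\mathcal E_k\big).$$

(e) *For $j,l\le k$, we have $|T^j\triangle\hat T^l|\ge\max\{D_j,D_l\}$ and*
$$\|p_j-\hat p_l\|^2\ge\|u_j-\hat u_l\|^2\ge\frac{\lambda^2}{64m}\big(|T^j\triangle\hat T^l|-\mathcal E_k\big).$$

**Proof** The set $A_{l+1}\setminus A_l$ contains a column, so its measure exceeds $n^{-21}$. Hence there is a regular point with $Y_l\ge0>Y_j$ for all $j<l$. This gives $b_l\le C\sqrt\Lambda$, and then the linear approximation in (a). Since $\gamma(Y_j\ge0)\le\gamma(A_k)/2\le1.1\alpha$, we get
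$$\Psi\big((b_j+C\Lambda/\sqrt m)/\sqrt{t_j}\big)\le1.2\alpha<\Psi(\lambda-1/\lambda).$$
Together with (2.1), this proves (a).

The first formula in (b) follows from (a) and regularity. Applying it at the regular point just found gives the second.

Part (c) follows from $\nabla Y_j=p_j-b_jQ_jg/(\sqrt{d_j}\|Q_jg\|)$ and (2.2).

The reflection principle and concentration give $\gamma(\mathcal B)\le Ce^{-c\lambda^2/R^2}=Ce^{-cm/k}$. So $n\gamma(\mathcal B)\le n^{-30}$ when $k\le m/\Lambda^2$. In general $n\gamma(\mathcal B)\le k(k/m)^6$, because $n\le ke^{\lambda^2}$ and $R$ is small. The second claim in (d) follows from $0.9(\lambda-1)-\lambda/4\ge\lambda/2$. It shows that, outside $\mathcal B$, the set $A_k^+\cup\hat A_k^+$ is disjoint from its negative. Lemma 2.3 now gives the last claim.

In (e), the first assertion holds because the selected sets are nested. The first displayed inequality holds because $\|p_j\|,\|\hat p_l\|\ge1$. For $i\in T^j\setminus\hat T^l$, we have $\langle g_i,u_j\rangle=0$. By (d), the sets of the third type in Lemma 2.3 lie in $\mathcal B$. The same holds with the runs exchanged. Thus all but $\mathcal E_k$ indices $i\in T^j\triangle\hat T^l$ satisfy $|\langle g_i,u_j-\hat u_l\rangle|\ge\lambda/4$. Sum the squares and use $\|G_S\|\le2\sqrt m$. ∎

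By (d), a lower bound for a difference of sets $A^+,\hat A^+$ transfers to the sets $A,\hat A$ at a cost of $\gamma(\mathcal B)$. We do this without further comment.

The next lemma is the key tool. It converts points that the first run barely selects into points on which the two runs disagree.

**Lemma 2.5** *Let $m^{-1/2}\le\theta\le R$ and $1\le H\le\Lambda$. Put $\ell=\log(eR/\theta)$ and $\kappa=1/(H\ell)$, and let $\Delta\ge\kappa\theta$. Let $l_1\le l_2\le l_3\le k$ and $\mathcal J\subset[0,l_1)$. Suppose that $\mathcal U$ is a set of regular points outside $\mathcal B$, and that every $g\in\mathcal U$ satisfies*

$$RZ\le H,\qquad|\langle g,p-p'\rangle|\le H(\|p-p'\|+\theta)\quad(p,p'\in\mathcal P),\tag{2.3}$$

*and has an index $J=J(g)\in\mathcal J$ with*

$$0\le Y_J\le\Delta,\qquad Y_i\le Y_J+\tfrac\kappa8\|p_i-p_J\|\quad(i<l_3).\tag{2.4}$$

*Put $\mu=c\kappa\gamma(\mathcal U)/(\ell\Delta)$.*

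(a) *If $\|p_j-\hat p_i\|\ge\theta$ for all $j\in\mathcal J$ and $i<l_2$, then*

$$\gamma(A_{l_1}^+\setminus\hat A_{l_2}^+)+\gamma(\hat A_{l_2}^+\setminus A_{l_3}^+)\ge\mu\theta.\tag{2.5}$$

(b) *Suppose instead that $k\le m/\Lambda^2$, $\theta=m^{-1/2}$ and $H=\Lambda$. Then either (2.5) holds, or there is a set of measure at least $\mu\epsilon$ on which exactly one of the margins $Y_i$ $(i<l_3)$, $\hat Y_i$ $(i<l_2)$ is nonnegative, and its index lies in $\mathcal J$.*

**Proof** Put $\theta'=\theta/1000$ and $h=\kappa\theta'$. We move parts of $\mathcal U$ by a few translations. By Lemma 2.4(c) and linearity in $v$, the margins respond to them as affine functions with gradients $p_i,\hat p_i$, up to a total error $O(\Lambda^{3/2}/m)=o(h)$.

*Step 1: moving to the boundary.* Choose $\tau\ge0$ so that the part of $\mathcal U$ with $\tau\le Y_J<\tau+h$ has measure at least $h\gamma(\mathcal U)/(2\Delta)$. Translate this part by $-\tau y$. Outside $\mathcal B$ we have $\tau\le Y_J\le Z$, so its measure does not decrease.

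Cut the time axis into intervals of length $\theta'^2$. From each interval meeting $\{t_i:i\in\mathcal J\}$, choose a representative $j\in\mathcal J$. Split the set according to the interval containing $t_J$. We treat each piece separately. On the piece with representative $j$, we have $\|p_J-p_j\|\le\theta'$.

*Step 2: isolating the index $j$.* Let $\rho$ run through $\theta',2\theta',4\theta',\dots$, up to the first value exceeding the diameter of $\mathcal P$. There are $O(\ell)$ such values. Let $j^-(\rho)$ and $j^+(\rho)$ be the smallest and largest $i\le k$ with $\|p_i-p_j\|\le\rho$. Define
$$z'=\sum_\rho\frac{2p_j-p_{j^-(\rho)}-p_{j^+(\rho)}}\rho,\qquad z=z'-\langle z',p_j\rangle y.$$
Then $z\perp p_j$ and $0\le\langle z',p_j\rangle\le CR$. By (2.1), the inner product of each numerator with $p_i-p_j$ lies in $[-\|p_i-p_j\|^2,0]$. It equals the left endpoint when $\|p_i-p_j\|\le\rho$. Hence
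$$\langle z,p_i\rangle\le-\tfrac12(\|p_i-p_j\|-\theta'),\qquad\langle z,p_J\rangle\ge-2\theta'.$$
Translate the piece by $\kappa z$. By (2.4), the resulting points satisfy

$$Y_J\ge-3h,\qquad Y_i\le2h-\tfrac\kappa8\|p_i-p_j\|\quad(i<l_3).\tag{2.6}$$

These bounds leave room for the further translations orthogonal to $p_j$ used below, whose total length is at most $\kappa/4$.

*Step 3: separating the runs in case (a).* Let $v_i$ be the component of $\hat p_i$ orthogonal to $p_j$. By (2.2), whenever $\|\hat p_i-p_j\|\ge c\epsilon$,

$$v_i=(\hat p_i-p_j)+\zeta_iu_j,\qquad|\zeta_i|\le CR\|\hat p_i-p_j\|.\tag{2.7}$$

Also $\|v_i-v_{i'}\|\ge\frac12\|\hat p_i-\hat p_{i'}\|$, because $\hat p_i-\hat p_{i'}\perp\hat y$ and $\|u_j-\hat y\|\le CR$. Let $\hat X=\max_{i<l_2}\hat Y_i$.

*Case 1: $\hat X\le-10h$ on at least half of the piece.* Translate that part by $4hy$. By (2.6), the image lies in $A_{l_1}^+\setminus\hat A_{l_2}^+$.

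*Case 2: $\hat X>-10h$ on at least half of the piece.* Let $i(g)$ attain $\hat X(g)$. Losing a factor $C\ell$ in measure, keep only points with $s\le\|v_{i(g)}\|<2s$, for one number $s\ge\theta/2$. Apply the map
$$g\mapsto g+\frac\kappa{16s}v_{i(g)}.$$
It moves points by at most $\kappa/8$, and it raises $\hat Y_{i(g)}$ by at least $\kappa\theta/32-o(h)>20h$. A further translation by $-3hy$ therefore gives points of $\hat A_{l_2}^+\setminus A_{l_3}^+$.

This map is injective. Suppose that $g,g'$, with maximizers $i\ne i'$, have the same image. Then $g'-g$ is a positive multiple of $v_i-v_{i'}$. The derivative of $\hat Y_i-\hat Y_{i'}$ along this vector is
$$\|v_i-v_{i'}\|^2+O(\Lambda\|\hat p_i-\hat p_{i'}\|/m),$$
which is positive since $\|\hat p_i-\hat p_{i'}\|\ge m^{-1/2}$. But $\hat Y_i-\hat Y_{i'}$ is nonnegative at $g$ and nonpositive at $g'$, a contradiction.

By (2.3) and (2.7), each translation $w$ made after Step 1 satisfies $\|w\|+|\langle g,w\rangle|\le C$, where $g$ is the original point of $\mathcal U$. It also satisfies $|\langle y,w\rangle|\le C\kappa R$, while $\tau\le H/R$. So these translations change the Gaussian density by bounded factors.

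Finally, (2.6) shows that at any final point the maximizer $i$ of $Y_i$, $i<l_3$, satisfies $\|p_i-p_j\|\le48\theta'$. Thus a point lies in the images of only $O(1)$ pieces. Summing over the pieces proves (2.5).

*Step 4: case (b).* Now $J=j$ on each piece, and (2.6) gives $Y_i\le-100h$ for $i\ne j$. By Lemma 2.4(e), $\|p_j-\hat p_i\|\ge\theta$ unless $i=j$ and $T^j=\hat T^j$. Pieces with $T^j\ne\hat T^j$ are handled by Step 3.

Suppose that $T^j=\hat T^j$. Put $v=v_j/\|v_j\|$ and
$$f=\sqrt m\,\big[(\hat\chi_j-\hat a_j)-(\chi_j-a_j)\big].$$
By Lemma 2.2 and (2.7), $\langle v,\hat u_j\rangle\ge c\epsilon$, whereas $\langle v,u_j\rangle=0$. We have
$$\partial_w\chi_j=\frac{\langle w,u_j\rangle}{\|Q_jg\|}-\frac{\langle g,u_j\rangle\langle Q_jg,w\rangle}{\|Q_jg\|^3}.$$
For $w\in\{v,y\}$ and $g$ near a regular point, Lemma 2.2 shows that the second terms of the two runs differ by $O(\epsilon\sqrt\Lambda/m)$. Hence $\partial_vf\ge c\epsilon$ and $|\partial_yf|\le C\epsilon$.

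So $|f|\ge c\kappa\epsilon$ at one of the points $g$ and $g+\kappa v/8$. Keep the option that works for at least half of the piece. The density again changes by a bounded factor, since $|\langle g,v\rangle|\le C\sqrt\Lambda$. Now apply Step 3 with the index $j$ omitted from $\hat X$. Case 2 is unchanged.

In Case 1, consider the segment $g+sy$, $|s|\le4h$, through a point $g$ of the set. Along it, all margins except $Y_j,\hat Y_j$ are negative, $f$ changes by $o(\kappa\epsilon)$, and $Y_j$ has a zero with $|s|\le3.5h$. The function $\sqrt m(\chi_j-a_j)$ has slope of order one. So on one side of this zero there is an interval of length $c\kappa\epsilon\le h/2$ on which $Y_j$ and $\hat Y_j$ have opposite signs.

By (2.6), the set meets each line parallel to $y$ in a set of diameter at most $6h$. By Fubini's theorem, the intervals just found have at least $c\kappa\epsilon/h$ times its measure. At least half of the total measure belongs either to pieces ending in this way or to pieces contributing to (2.5). This proves (b). ∎

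**Lemma 2.6** *Put $\sigma_k=\min\{1,\lambda R\}$. If $d\ge\max\{1,2\mathcal E_k\}$ and $D_j\ge d$ for all $k/4\le j<k$, then*
$$D_k\ge\frac{c\,\sigma_k\sqrt{kd}}{\log^3(ek/d)}-C(\Lambda+\mathcal E_k).$$

**Proof** We apply Lemma 2.5(a) with $l_1=l_2=l_3=k$, $\mathcal J=[k/4,k)$, and
$$\theta=cR\sqrt{d/k},\qquad\Delta=C/\lambda,\qquad H=C(\sqrt\ell+\lambda R).$$
The distance hypothesis follows from Lemma 2.4(e). Take for $J(g)$ the index attaining $X_k$.

The set $A_k^+\setminus A_{\lceil k/4\rceil}^+$ has measure at least $0.7\alpha$, and on it $J\in\mathcal J$. The set $\{Z>2\lambda\}$ has measure at most $0.1\alpha$. So does $\{X_k>\Delta\}$, by Lemma 2.1(b), because $X_k$ is $2$-Lipschitz.

To obtain (2.3), consider
$$W(g)=\max_{p,p'\in\mathcal P}\frac{|\langle g-Zy,p-p'\rangle|}{\|p-p'\|+\theta}.$$
This function is $1$-Lipschitz and independent of $Z$. Cut each run into $O(R^2/\theta^2)$ time intervals of length $\theta^2$. The reflection principle within intervals and a union bound over pairs of intervals give $\mathbb EW\le C\sqrt\ell$.

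Regular points of $A_k^+$ satisfy $Z\ge\lambda-2/\lambda-CRW$. Hence those with $W>H/2$ have measure at most
$$C\alpha\,\mathbb E\big[e^{C\lambda RW};\,W>H/2\big]\le0.1\alpha,$$
by Cauchy–Schwarz and concentration, if the constant in $H$ is large.

Remove these three sets, the irregular points and $\mathcal B$. What remains is a set $\mathcal U$ of measure at least $0.3\alpha$, which satisfies (2.3) by (2.2). Lemma 2.5 gives
$$n\gamma(A_k^+\triangle\hat A_k^+)\ge ck\lambda\theta/(H\ell^2)\ge c\sigma_k\sqrt{kd}/\ell^3.$$
Now apply Lemma 2.3. ∎

**Lemma 2.7** *Suppose that $A_k^+$ and $\hat A_k^+$ differ by sets of measure at most $\alpha\delta$ from half-spaces $\{\langle g,u\rangle\ge z\}$ and $\{\langle g,\hat u\rangle\ge\hat z\}$, where $u,\hat u$ are unit vectors and $z,\hat z\ge\lambda-2/\lambda$. Then*
$$D_k\le C(k\delta+k\lambda\|u-\hat u\|+\Lambda).$$

**Proof** By symmetry assume $z\ge\hat z$. Lemma 2.1 gives $\gamma(A_k\setminus\hat A_k)\le2\gamma(A_k^+\setminus\hat A_k^+)\le C\alpha(\delta+\lambda\|u-\hat u\|)$. Apply Lemma 2.3. ∎

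**Remark 2.8** Lemma 2.3 is an instance of the stopping set method for Poisson processes; see [15]. Pushing points outward from the faces of a polytope, as in Case 2 of Lemma 2.5, adapts an idea of Nazarov [16].

## 3 Main Results

We begin with perturbations below the threshold.

**Theorem 3.1** *For admissible $k$,*
$$\mathbb P\big(T^j\ne\hat T^j\text{ for some }j\le k\big)\le C\epsilon k\sqrt m\log n+1/n.$$

**Proof** We may assume that the right side is less than $1$. Until column $i$ is selected, a run coincides with the run on the matrix with that column deleted, and the latter is independent of $g_i$. So, except with probability $n^{-3}$, every $j<k$ and $i\notin T^j\cup\hat T^j$ satisfy
$$|\langle g_i,u_j\rangle|\le C\sqrt\Lambda,\qquad|\langle g_i,u_j-\hat u_j\rangle|\le C\sqrt\Lambda\|u_j-\hat u_j\|,\qquad\|Q_jg_i\|\ge c\sqrt m.$$
If $T^j=\hat T^j$, Lemma 2.2 then gives $|\chi_j(g_i)-\hat\chi_j(g_i)|\le C\epsilon\sqrt{\Lambda/m}$.

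Suppose that the runs first disagree at step $j$, where the second run selects $i$. Then one of $\pm g_i$ lies in
$$\Sigma_j=\{-\delta\le Y_j<0\}\setminus A_j^+,\qquad\delta=C\epsilon\sqrt\Lambda.$$
The first run has not selected $i$, so this remains true when $\Sigma_j$ is computed with column $i$ deleted. We estimate $\gamma(\Sigma_j)$ for that smaller matrix, on its event $\Omega$.

For $j\ge1$, put $s=\|p_j-p_{j-1}\|$ and $w=(p_j-p_{j-1})/s-sy/2$. For $j=0$, put $w=y$. By (2.1) and Lemma 2.4(c), moving along $w$ from a regular point increases $Y_j$ at rate at least $1/(4\sqrt m)$ and decreases all earlier margins.

Translate the regular part of $\Sigma_j$ by $\tau w$, where $\tau$ runs through the positive multiples of $4\delta\sqrt m$ up to $\Lambda^{-1/2}$. These translates are disjoint subsets of $A_{j+1}^+\setminus A_j^+$, and each retains a constant fraction of the measure. Therefore
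$$\sum_{j<k}\gamma(\Sigma_j)\le C\delta\sqrt{m\Lambda}\,\gamma(A_k^+)+n^{-29}\le C\epsilon\Lambda\sqrt m\,k/n+n^{-29}.$$
A union bound over $i$ completes the proof. ∎

The next theorem shows that this bound is sharp up to logarithmic factors, and that a disagreement does not stay small.

**Theorem 3.2** *There is an absolute constant $B$ with the following property. If $k$ is admissible and*

$$k\ge\sqrt m\log^Bn,\qquad\epsilon k\sqrt m\ge\log^Bn,\tag{3.1}$$

*then with probability at least $1-1/n$,*
$$\frac{k^2}{m\log^Bn}\le D_k\le\frac{k^2\log^Bn}m.$$

**Proof** Put $L=\lceil\Lambda^{B/4}\rceil$, $q=\lceil L^{3/4}\rceil$ and $k_0=\lfloor k/L\rfloor$. Then $k_0\ge L\sqrt m$ and $\epsilon k_0\sqrt m\ge L^2/2$. We take $B$ so large that $L^{1/8}$ dominates all powers of $\Lambda$ hidden in $\preceq$.

We work on $\Omega$, with the set $\mathcal G$ defined in Step 1. In Steps 1–3 we use Section 2 with $102k_0\le m/\Lambda^2$ in place of $k$, and Lemma 2.5 with $\theta=m^{-1/2}$ and $H=\Lambda$. In this range, Lemma 2.4(d) gives

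$$n\gamma(A_{j+s}^+\setminus A_j^+)=(\tfrac12+o(1))s\qquad(s\ge q).\tag{3.2}$$

*Step 1: good starting times.* Put $\Delta(s)=\Lambda^3(\sqrt{s/m}+s/k_0)$. A *start* is a multiple of $L$ in $[k_0,2k_0]$, and a *scale* is a number $2^iL\le100k_0$ with $i\ge0$. Call a start $j$ *good* if
$$n\gamma\big(\{Y_j\ge-\Delta(s)\}\setminus A_j^+\big)\ge s/4\quad\text{for every scale }s.$$
This depends only on steps $0,\dots,j$ of the first run. So in Lemma 2.3 we may take $\mathcal G$ to be the union of the intervals $(j,j+L)$ over the good starts.

At least half of the starts are good. Indeed, fix a scale $s$. By telescoping, the average of $b_j-b_{j+s}$ over the starts is at most $C\sqrt\Lambda s/k_0$. By Lemma 2.4(b), each term is at least $-C\Lambda\sqrt{s/m}$. So the positive parts have average at most $C\Delta(s)/\Lambda^2$.

There are $O(\Lambda)$ scales. By Markov's inequality, at least half of the starts satisfy $b_j-b_{j+s}\le\Delta(s)/4$ at every scale. For such $j$, Lemma 2.4(b) gives $b_j-b_i\le\Delta(s)/2$ for $j\le i\le j+s$. Thus regular points of $A_{j+s}^+\setminus A_j^+$ have $Y_j\ge-\Delta(s)$, and $j$ is good by (3.2).

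Conversely, let $j$ be good and let $s$ be a scale. By (3.2), some regular point has $Y_j\ge-\Delta(s)$ and $Y_i<0$ for all $i\le j+s/4$. Hence $b_j-b_i\le2\Delta(s)$ for $j\le i\le j+s/4$. Using Lemma 2.4(b) again, we obtain

$$X_{j+s}(g)\le C\Delta(s)\quad\text{for all regular }g\notin A_{j+1}^+\text{ and all }L\le s\le12k_0.\tag{3.3}$$

*Step 2: a lasting disagreement.* We claim that there are a good start $j_0$ and an index $j_1\in(j_0,j_0+L]$ such that

$$T^j\ne\hat T^j\qquad(j_1\le j<j_1+q).\tag{3.4}$$

Fix any good start $j_0$, and put $\Delta=C\Delta(L)\preceq\sqrt{L/m}$. Consider a regular point $g\notin\mathcal B$ in $A_{j_0+\lfloor L/2\rfloor}^+\setminus A_{j_0+1}^+$. Let $i_0$ be the first index with $Y_{i_0}\ge0$. Let $J$ maximize $Y_i-4\Delta i/L$ over $i_0\le i<j_0+L$. By (3.3),
$$0\le4\Delta(J-i_0)/L\le Y_J\le\Delta.$$
So $j_0<J\le j_0+3L/4$. Moreover,
$$Y_i\le Y_J+4\Delta(i-J)_+/L\qquad(i<j_0+L).$$

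By (3.2), there is an interval $\mathcal J=[l_1-q,l_1)$ of indices greater than $j_0$ such that the points with $J\in\mathcal J$ form a set $\mathcal U$ with $n\gamma(\mathcal U)\ge cq$. Put $l_2=l_1+q$ and $l_3=l_1+2q\le j_0+L$. For $J<i<l_3$, we have $i-J\le3q$ and $\|p_i-p_J\|\ge\sqrt{(i-J)/m}$. Hence
$$4\Delta(i-J)/L\preceq L^{-1/8}\|p_i-p_J\|,$$
and (2.4) holds. Condition (2.3) holds by regularity. So Lemma 2.5(b) applies, with $n\mu\succeq L^{1/4}\sqrt m$.

If (2.5) holds for some good start, Lemma 2.3 gives a column in $A_{l_1}\setminus\hat A_{l_2}$ or in $\hat A_{l_2}\setminus A_{l_3}$. This proves (3.4).

Otherwise the second alternative holds for every good start. Outside $\mathcal B$, its points lie in $\bigcup_{j\in\mathcal J}(F_j\cup\hat F_j)$. The sets $F_j$ are pairwise disjoint, as are the sets $\hat F_j$. Summing over the good starts gives
$$n\gamma\Big(\bigcup_{j\in\mathcal G}F_j\Big)+n\gamma\Big(\bigcup_{j\in\mathcal G}\hat F_j\Big)\succeq\frac{k_0}L\,\epsilon\sqrt m\ge\frac L2.$$
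By Lemma 2.3, some $F_j$ or $\hat F_j$ with $j\in\mathcal G$ contains a column. Then (3.4) holds with $j_1=j+1$.

*Step 3: the runs do not merge again.* Let $j_1+q\le l\le12k_0$, and suppose that $D_j\ge1$ for $j_1\le j<l$. Put $s=l-j_1$.

Apply Lemma 2.5(a) with $l_1=l_2=l_3=l$ and $\mathcal J=[j_1,l)$. Take for $\mathcal U$ the regular points of $A_l^+\setminus(A_{j_1}^+\cup\mathcal B)$, and for $J$ the index attaining $X_l$. Lemma 2.4(e) supplies the distance hypothesis, and (3.3) allows $\Delta=C\Delta(s+L)$. We get
$$n\gamma(A_l\triangle\hat A_l)\succeq\frac s{\sqrt{s+L}+(s+L)\sqrt m/k_0}\ge cL^{1/4}.$$
So $D_l\ge1$ by Lemma 2.3. By induction, $D_l\ge1$ for all $3k_0\le l\le12k_0$.

*Step 4: growth.* For admissible $l$, put $\varphi_l=l\sigma_l^2/\log^6(e/\sigma_l)$. We have $\sigma_l^2\ge l/m$, so $\varphi_l\ge cl(l/m)^2$. Also $\varphi_j\ge c\varphi_l$ for $l/4\le j\le l$.

Let $\xi_0=1/m$ and $\xi_r=c_1\xi_{r-1}^{3/4}$, where $c_1$ is a small absolute constant. This sequence increases to $c_1^4$, and it exceeds $c_1^4/2$ after $O(\log\log m)$ terms. We prove by induction on admissible $l\ge3k_0$ that
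$$D_l\ge\max\{1,\xi_r\varphi_l\},\qquad r=\lfloor\log_4(l/3k_0)\rfloor.$$

Step 3 covers $r=0$. For $r\ge1$, apply Lemma 2.6 at $l$ with $d=\max\{1,c\xi_{r-1}\varphi_l\}$. Since $\log(el/d)\le C\log(e/\sigma_l)\log(e/\xi_{r-1})$, the main term of that lemma is at least
$$c\varphi_l\,\xi_{r-1}^{1/2}/\log^3(e/\xi_{r-1})\ge2\xi_r\varphi_l,$$
if $c_1$ is small enough. Since $d\ge1$, the main term is also $\succeq l/\sqrt m\ge L$, so it dominates $C\Lambda$.

The error $\mathcal E_l$ vanishes unless $l>m/\Lambda^2$. In that case $l\ge k_0\sqrt L$, so $\xi_{r-1}\ge c_1^4/2$. Then $\mathcal E_l\le Cc_0^3\varphi_l$ is an arbitrarily small fraction of both $d$ and the main term, provided $c_0$ is small. This completes the induction, and it shows that

$$D_l\ge c\varphi_l\quad\text{and}\quad D_l\ge2\mathcal E_l\qquad\text{for all admissible }l\ge k_0\sqrt L.\tag{3.5}$$

Taking $l=k$ proves the lower bound.

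*Step 5: the upper bound.* We now use Section 2 with $k$ itself. We may assume $k\le m/\Lambda^C$ for a large constant $C$, since otherwise $D_k\le k$ suffices.

Let $b_i=\min_{j<k}b_j$, and put $\delta_j=b_j-b_i+C\Lambda\sqrt{(k-j)/m}$ for $j<k$. By Lemma 2.4(b), $X_k\le X_{j+1}+\delta_j$ at regular points. So translation by $2\delta_jy$ maps the regular part of $A_k^+$ into $A_{j+1}^+$. It multiplies the density by at least $1-C\sqrt\Lambda\delta_j$. Lemma 2.3 then gives $k-j\le Ck\sqrt\Lambda\delta_j$, that is,
$$b_j-b_i\ge\frac{k-j}{Ck\sqrt\Lambda}-C\Lambda\sqrt{\frac{k-j}m}.$$

Taking $j=i$ gives $k-i\preceq k^2/m$. Inserting the inequality into Lemma 2.4(b) and maximizing over $j$ gives $0\le X_k-Y_i\preceq k/m$ at regular points. So $A_k^+$ differs from $\{\langle g,p_i\rangle\ge b_i\}$ by measure $\preceq\alpha k/m$. The same holds for the second run, with an index $i'$. By Lemma 2.7,
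$$D_k\preceq k^2/m+k\|u_i-\hat u_{i'}\|.$$

Let $S=T^k\cup\hat T^k$. Every column has inner product at most $C\sqrt\Lambda$ in absolute value with $r_i$, and the columns in $T^i$ are orthogonal to $r_i$. Therefore
$$\|r_i-r_S\|\le2\|G_S'r_i\|/\sqrt m\preceq\sqrt{D_k/m}+k/m.$$
The same bound holds for $\|\hat r_{i'}-\hat r_S\|$, and $\|u_S-\hat u_S\|\le C\epsilon\le Ck/m$. Hence $D_k\preceq k^2/m+\sqrt{D_kk^2/m}$, which gives $D_k\preceq k^2/m$. ∎

For long runs the logarithmic losses disappear.

**Theorem 3.3** *Let $k$ be admissible, assume (3.1), and put $\varrho=\min\{1,k/k_*\}$. With probability at least $1-1/n$,*
$$D_k\ge c\varrho^2k,\qquad\|r_k-\hat r_k\|\ge c\varrho\sqrt{\frac{k\log(en/k)}m},$$
*and*
$$c\min\{k,k_*\}\le|T^k\cap\hat T^k|\le Ck_*.$$

**Proof** Since $\sigma_k^2\ge c\varrho$, the first two bounds follow from (3.5) and Lemma 2.4(e). Also $k_*\ge k_0\sqrt L$, so (3.5) gives $D_l\ge cl$ for every admissible $l\ge k_*$.

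For the upper bound on the overlap, let $2k_*\le l\le k$, and use the parameters $\alpha,\lambda,R$ belonging to $l$. Consider the pairs $(i,j)$ with $l/2\le\max\{i,j\}<l$. By Lemma 2.4(e), they satisfy $\|u_i-\hat u_j\|^2\ge cR^2$. Hence the convex function
$$\Theta(g)=\max_{(i,j)}\langle g,u_i+\hat u_j\rangle$$
is $2(1-cR^2)$-Lipschitz. Its mean is at most $CR$, by (2.1) and the reflection principle.

A regular point with $Y_i\ge0$ and $\hat Y_j\ge0$ for such a pair has $\Theta\ge2\lambda-4/\lambda$. By Lemma 2.1, these points have measure at most
$$\Psi\big((\lambda-2/\lambda-CR)(1+cR^2)\big)\le C\alpha e^{-c\lambda^2R^2}\le\frac{Cl}ne^{-cl/k_*}.$$
Sum over $l=k,\lceil k/2\rceil,\dots$ while $l\ge2k_*$. The remaining pairs have $i<2k_*$ and contribute at most $Ck_*/n$. Since $\mathcal E_k\le k_*$, we obtain $n\gamma(A_k\cap\hat A_k)\le Ck_*$. By Lemma 2.3,
$$|T^k\cap\hat T^k|=N(A_k)-N(A_k\setminus\hat A_k)\le Ck_*+C\sqrt{k\Lambda}\le Ck_*.$$

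For the lower bound, take $l=\min\{k,\lfloor c'k_*\rfloor\}$ with a small absolute constant $c'$. Its parameters satisfy
$$\lambda^2R^2\le C(l/k_*)\big(3+\log(k_*/l)\big)^2,$$
which is small. Put $\beta=\min_{j<l}b_j$ and $M=\max_{j<l}|\langle g,p_j-y\rangle|$. At regular points, $|X_l-(Z-\beta)|\le M+R$. The variable $M$ is independent of $Z$ and has Gaussian tails at scale $CR$. So $A_l^+$ differs from $\{Z\ge\beta\}$ by measure at most
$$C\alpha\lambda\,\mathbb E\big[(M+R)e^{\lambda M}\big]\le C\alpha\lambda R.$$
The same holds for the second run. Lemma 2.7 gives $D_l\le C(l\lambda R+\Lambda)\le l/2$. Hence $|T^k\cap\hat T^k|\ge|T^l\cap\hat T^l|\ge l/2$. ∎

We now return to the perturbed models (1.2).

**Corollary 3.4** *Let $n\ge2m$. Let $\Phi,E,e$ be independent, with independent centered Gaussian entries of variances $1/m$, $\eta^2/m$ and $\sigma^2/m$, where $\eta,\sigma>0$. Let $x$ be fixed, with support $T$ of size $K\le m/4$ and $\|x\|\ge\sigma$. Suppose that*
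$$\epsilon_0=\eta\|x\|/\sigma=o(m^{-1/2}).$$
*Run OLS on the ideal data (1.1) and on either pair in (1.2). Outside an event of probability $o(1)$, if both runs select $T$ in their first $K$ steps, then the following holds for the next $k$ steps, where $k$ is a given admissible integer.*

(a) *If $\epsilon_0k\sqrt m\log n\to0$, the selections are identical.*

(b) *If (3.1) holds with $\epsilon_0$ and $B+1$ in place of $\epsilon$ and $B$, the new selections and normalized residuals satisfy the conclusions of Theorems 3.2 and 3.3, with adjusted constants.*

**Proof** Represent the two matrices by projections $\Pi,\hat\Pi$ as in Section 1. Put $\vartheta=\|\Pi-\hat\Pi\|\le\eta\le\epsilon_0$; in the second model $\vartheta=0$. Condition on $\Phi_T,E_T,e$, and start both runs from $T$. They are then OLS runs on the other $n-K$ columns, with projections $Q_T,\hat Q_T$ and with the normalized residuals as data.

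With probability $1-o(1)$, we have $\|G_T\|\le2\sqrt m$, and the singular values of $\Pi G_T$ are at least $0.4\sqrt m$. As in Lemma 2.2, this gives $\|Q_T-\hat Q_T\|\le6\vartheta$. Unit vectors in the two ranges are at distance at least $\vartheta$, so (1.3) holds.

Let $P_T^\perp$ project onto the orthogonal complement of $\operatorname{span}(\Phi_T)$. The ideal residual is $P_T^\perp e$. The perturbed residual is $P_T^\perp(e\mp Ex)+O(\vartheta\sigma)$, and $Ex$ is an isotropic Gaussian vector independent of $\Phi_T$ and $e$. So, with probability $1-o(1)$, the distance $\epsilon$ between the normalized residuals satisfies
$$\max\{\vartheta,\ c\epsilon_0-C\vartheta\}\le\epsilon\le C\epsilon_0.$$
Thus $\epsilon\asymp\epsilon_0$, and the three theorems apply to the runs started from $T$. These coincide with the actual runs whenever the latter select $T$ first. ∎

**Remark 3.5** The guarantees of [9] allow a perturbation that does not shrink with $m$ when $K$ and $x$ are fixed. Corollary 3.4 shows how different the later steps are. At the largest admissible $k$, which has order $m/\log(en/m)$, reproducing the output requires precision $m^{-3/2}$ up to logarithmic factors. A slightly larger error moves the fitted vector by a constant multiple of the noise norm. If also $n/m\to\infty$, it replaces all but a vanishing fraction of the later selections. The Lasso fit, in contrast, is a $1$-Lipschitz function of $y$.

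**Remark 3.6** The results concern Gaussian matrices and the steps after the support has been found. They do not treat runs in which weak signal entries still compete with the noise, and they do not determine the exact logarithmic factor in the threshold.
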